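# A Square-Root Law for Range-Quantized Federated Learning: Tight Bounds for Single-Step Clients and Non-Convex Losses in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) schemes such as FedAQ round each upload at random to a grid that spans its range. With $d$ parameters, $n$ clients and $s$ bins, existing analyses charge a slowdown of order $1+q$, where $q=d/(ns^2)$. In this work, we determine how much of this cost can be removed without changing the clients. We consider smooth non-convex losses, I.I.D. data, and one gradient per client and round. For exact gradients and at least two bits per entry, one extra server step along the largest received entry reduces the slowdown to $O(1+\sqrt q)$. We prove that no randomized server does better, provided that $d\ge n$ and $d/s^2$ exceeds a fixed polynomial in the unquantized round complexity. We also obtain matching bounds for noisy gradients, unless the noise is extremely large. Two further results hold for exact gradients in high dimension. Adapting the clients' common bit-length saves at most a constant factor of the worst-case uplink energy. For the max-norm quantizer with $s\ge2$ bins on each side of zero, the optimal slowdown is $\Theta(1+(\sqrt d/(ns))^{2/3})$.

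## I. Introduction

### A. Background

Clients in FL upload vectors as large as the model, so the uploads are usually quantized. FedAQ, proposed by Qu, Song and Tsui [1], uses the stochastic quantizer analyzed in [2], whose grid runs from the smallest entry of a vector to the largest. Its convergence bound contains the squared range of every upload. FedAQ treats these ranges as given and distributes an energy budget accordingly.

This leaves open whether the range term is necessary, and how much any bit allocation can save. A large range produces noise, but it also certifies that some gradient entry is large, and the message shows where such an entry lies. We determine how much a server can gain from this information.

### B. Related Works

Three lines of research are relevant.

*Convergence with quantization:* Descending and ascending bit-lengths were proposed in [3] and [4], respectively. Most analyses describe a quantizer by its relative variance $\omega$ and obtain a slowdown of order $1+\omega/n$ [5], [6]. The recent method of [7] also sends on the order of $1+\omega/n$ messages per client and step. The standard bounds are $\omega\le d/(2s^2)$ for the range quantizer and $\omega\le\sqrt d/s$ for the max-norm quantizer. We improve both resulting slowdowns polynomially.

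*Changing the encoder:* Random rotations [2], [8] and separate transmission of outliers [9] reduce the variance at the client. They change the message, so our lower bounds do not apply to them.

*Lower bounds:* The closest works are [10] and [11]. The former proves a slowdown of $\Omega(1+\omega)$ for the worst compressor with variance $\omega$, and the latter treats random sparsification. Both concern zero-respecting algorithms, and neither determines the cost of range quantization. Bit-limited convex optimization was studied in [12]–[14].

We borrow several ideas. Chains of hidden directions come from [15], [16]. Forcing an algorithm to acquire $\Omega(d)$ bits about each direction appears in [14] for non-smooth convex losses. Our extra step is the classical Gauss–Southwell step [17]. To our knowledge, using it to cancel the range term is new, as are the matching lower bounds.

### C. Contributions and Organization

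Let $T=L\Delta/\epsilon^2$, where $L$ is the smoothness, $\Delta$ the initial gap and $\epsilon$ the target gradient norm. All results concern I.I.D. clients that upload one gradient per round. The lower bounds for arbitrary servers require $T\ge C$, $n\le d$ and $d\ge CT^6$ for an absolute constant $C$.

- **Optimal round complexity:** For $s\ge3$, $d\ge CT^4s^2$ and noise level $\sigma\le d\epsilon$, the optimal number of rounds is $\Theta\big(T(1+\sqrt q+q\sigma^2/\epsilon^2)\big)$. Earlier bounds have $q$ in place of $\sqrt q$.
- **Limit of adaptive quantization:** For exact gradients and a bit-length shared by the clients, a fixed bit-length minimizes the worst-case uplink energy up to a constant factor.
- **Max-norm quantization:** For exact gradients, $s\ge2$ and $d\ge CT^3s^2$, the optimal number of rounds is $\Theta\big(T(1+(\sqrt d/(ns))^{2/3})\big)$.

Section II defines the model, and Section III gives the matching bounds. Section IV treats energy and max-norm quantization. Section V shows by an example that plain averaging does pay the factor $q$. Section VI concludes.

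**Notations.** Table I collects the main symbols. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\|\cdot\|$ is the Euclidean norm.

## II. System Model

**Table I: Key Notations**

| Notation | Definition | Notation | Definition |
|---|---|---|---|
| $d$ | Model dimension | $n$ | Number of clients |
| $m$ | Round index | $K$ | Number of rounds |
| $b$ | Bit-length | $s$ | Number of bins |
| $T$ | $L\Delta/\epsilon^2$ | $q$ | $d/(ns^2)$ |

### A. Federated Learning

All clients sample gradients of the same loss $f:\mathbb R^d\to\mathbb R$. A client that receives $\mathbf w$ computes $\mathbf g=\nabla f(\mathbf w)+\boldsymbol\xi$, where $\boldsymbol\xi$ is the mini-batch noise. This is the setting of [1] with one local step. The quantizer below commutes with scaling, so uploading the update $-\eta\mathbf g$ is equivalent to uploading $\mathbf g$.

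### B. Quantization Model

With $b\ge1$ bits, the interval $[\min_jg_j,\max_jg_j]$ is split into $s=2^b-1$ equal bins. Each entry is rounded independently and without bias to an endpoint of its bin, which gives $Q(\mathbf g)$. The two extreme values are sent exactly and, as in [1], are not charged. The bin width is at most $2\|\mathbf g\|_\infty/s$, so

$$\|Q(\mathbf g)\|_\infty=\|\mathbf g\|_\infty,\qquad \mathbb E\|Q(\mathbf g)-\mathbf g\|^2\le d\|\mathbf g\|_\infty^2/s^2. \tag{1}$$

### C. FL with an Arbitrary Server

A *protocol* runs rounds $m=0,\dots,K-1$, each with three steps.

1. The server sends each client any point of $\mathbb R^d$.
2. Each client computes a stochastic gradient there and reports its extreme values.
3. The server selects bit-lengths $b_m^i\ge1$, and client $i$ uploads its quantized gradient with $s_m^i=2^{b_m^i}-1$ bins.

The server then outputs $\hat{\mathbf w}$. All its decisions may depend on everything received so far and on a random seed. This includes the range-based rule of FedAQ and any downlink quantizer. A protocol is *successful* if $\|\nabla f(\hat{\mathbf w})\|\le\epsilon$ with probability at least $3/4$ on every instance satisfying the assumptions below.

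## III. Theoretical Analysis and Design

### A. Convergence Analysis

**Assumption 1** *(Smooth loss).* The gradient of $f$ is $L$-Lipschitz, and $f(\mathbf 0)-\inf f\le\Delta$.

**Assumption 2** *(Gradient noise).* Given the past and the current query points, the clients' noises are independent, have mean zero, and satisfy $\mathbb E\|\boldsymbol\xi\|^2\le\sigma^2$.

Let $\sigma_\infty^2$ bound $\mathbb E\|\boldsymbol\xi\|_\infty^2$ in the same sense. One may always take $\sigma_\infty=\sigma$.

Let $\mathrm{top}(\cdot)$ keep one entry of largest magnitude and set the others to zero. The server starts at $\mathbf w_0=\mathbf 0$. It broadcasts a possibly quantized model $\tilde{\mathbf w}_m$ with $\mathbb E\|\tilde{\mathbf w}_m-\mathbf w_m\|^2\le\delta_m^2$, and updates

$$\mathbf w_{m+1}=\mathbf w_m-\frac{\eta}{n}\sum_{i=1}^nQ(\mathbf g_m^i)-\frac{\gamma}{n}\sum_{i=1}^n\mathrm{top}\big(Q(\mathbf g_m^i)\big). \tag{2}$$

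The aggregation rule of FedAQ is the case $\gamma=0$.

**Theorem 1.** *Let Assumptions 1–2 hold, and let every upload use $s\ge3$ bins. If $L\eta\le\min\{1/2,\,1/(12\sqrt q)\}$ and $\gamma=12L\eta^2q$, then*

$$\frac1K\sum_{m=0}^{K-1}\mathbb E\|\nabla f(\mathbf w_m)\|^2\le\frac{2\Delta}{\eta K}+2L\eta\Big(\frac{\sigma^2}{n}+36q\sigma_\infty^2\Big)+(1+72L\eta q)\frac{L^2}{K}\sum_{m=0}^{K-1}\delta_m^2. \tag{3}$$

*Proof.* See Appendix D.

For one local step, the uplink term in [1, Theorem 1] is $L\eta q$ times the mean squared range of the stochastic gradients. In (3), only the noise contributes to the uplink term. The last term is at most $\frac{L}{\eta K}\sum_m\delta_m^2$, which is below the downlink term of [1] for its quantizer.

### B. Lower Bound for Every Server

Define

$$\rho^2=\begin{cases}\sigma^2+L\Delta/K,&K\le d^{2/3},\\ \sigma^2,&K>d^{2/3},\end{cases}\qquad \lambda(s)=\frac{s\epsilon}{\rho\sqrt d}. \tag{4}$$

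Our instance keeps every range above a constant multiple of $\rho$. Thus $\lambda(s)$ compares an entry of size $\epsilon/\sqrt d$ with the bin width.

Call round $m$ *coarse* if $\lambda(s_m^i)\le c_\star/T$ for every $i$, with $c_\star$ as in Theorem 2. Its *weight* is

$$\nu_m=\begin{cases}\min\{1,\sum_i\lambda(s_m^i)^2\},&\text{if the round is coarse},\\ 1,&\text{otherwise}.\end{cases} \tag{5}$$

**Theorem 2.** *There are absolute constants $c_\star\in(0,1)$ and $C_\star\ge1$ with the following property. Let $T\ge C_\star$, $d\ge C_\star T^6$, $n\le d$, $1\le K\le d^4$ and $\lambda(1)\le c_\star/T$. For every $K$-round protocol, some instance satisfying Assumptions 1–2 has*

$$\Pr\Big(\|\nabla f(\hat{\mathbf w})\|\le\epsilon\ \text{ and }\ \sum_m\nu_m\le c_\star T\Big)\le\frac14. \tag{6}$$

*Proof.* See the Appendix.

The instance has two parts. The first keeps some gradient entry large for $K$ rounds, whatever the server does. The second hides order $T$ dense directions, which must be learned one after another through the resulting wide bins.

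**Corollary 1.** *Let $s\ge3$, $T\ge C$, $n\le d$, $\sigma\le d\epsilon$ and $d\ge C\max\{T^6,T^4s^2\}$. The least number of rounds of a successful protocol that always uses $s$ bins is*

$$\Theta\left(\frac{L\Delta}{\epsilon^2}\Big(1+\sqrt{\frac{d}{ns^2}}+\frac{d}{ns^2}\cdot\frac{\sigma^2}{\epsilon^2}\Big)\right). \tag{7}$$

*Proof.* For the upper bound, use an exact downlink and note that $1/n\le q$. Choose

$$L\eta=\min\Big\{\frac12,\frac1{12\sqrt q},\frac{\epsilon^2}{592q\sigma^2}\Big\},\qquad K=\Big\lceil\frac{16\Delta}{\eta\epsilon^2}\Big\rceil.$$

Then (3) is at most $\epsilon^2/4$, and a uniformly chosen iterate succeeds by Markov's inequality.

For the lower bound, suppose $K\le c_\star T\max\{1,\sqrt q,q\sigma^2/\epsilon^2\}$. Then $K\le d^4$. There are three cases.

- If the maximum is $1$, then $\rho\ge\epsilon$, so $\lambda(1)\le d^{-1/2}\le c_\star/T$. Also $\sum_m\nu_m\le K\le c_\star T$.
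- If it is $\sqrt q$, then $K\le d^{2/3}$ and $\rho^2\ge\epsilon^2T/K\ge\epsilon^2/\sqrt q$.
- If it is $q\sigma^2/\epsilon^2$, then $\rho^2\ge\sigma^2\ge\epsilon^2/\sqrt q$.

In the last two cases, $\lambda(s)^2\le s^2\sqrt q/d\le s/\sqrt d\le(c_\star/T)^2$. Every round is therefore coarse, and $\sum_m\nu_m\le K\epsilon^2/(q\rho^2)\le c_\star T$. In each case Theorem 2 rules out success. ∎

### C. Algorithm

Algorithm 1 attains (7). It uses the same messages as averaging and adds $O(nd)$ server operations per round.

> **Algorithm 1: Aggregation with an extreme-entry step**
>
> **Input:** $s\ge3$, and $\eta,\gamma$ as in Theorem 1. Set $\mathbf w_0=\mathbf 0$.
>
> **For** $m=0,\dots,K-1$:
> 1. The server broadcasts $\tilde{\mathbf w}_m$.
> 2. Each client $i$ uploads $Q(\mathbf g_m^i)$.
> 3. The server finds a largest entry of each upload and applies (2).
>
> **Output:** a uniformly chosen element of $\mathbf w_0,\dots,\mathbf w_{K-1}$.

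## IV. Special Cases Analysis

In this section the gradients are exact, so $\sigma=0$.

### A. Adaptive Quantization under an Energy Budget

Suppose all clients use a common bit-length $b_m$ in round $m$, chosen adaptively. Following [1], the uplink energy is $e_1nd\sum_mb_m$, where $e_1$ is the energy per bit.

**Corollary 2.** *Let $\sigma=0$, $T\ge C$, $n\le d$ and $d\ge CT^6$. The smallest energy budget that such a protocol can respect on every run while being successful is*

$$\Theta\big(e_1ndT\log(2d/n)\big).$$

*A fixed bit-length attains this order.*

*Proof.* The choice $b=\max\{2,\lceil\log_2(1+\sqrt{d/n})\rceil\}$ gives $q\le1$. By Theorem 1, $O(T)$ rounds then suffice.

Conversely, let $r=2d/n$ and suppose $\sum_mb_m\le c'T\log_2r$ for a small constant $c'$. Then $K\le c'T\log_2r\le d^{2/3}$, and $\lambda(s)^2\le c's^2(\log_2r)/d$. If $s\le r^{1/4}$, this gives $\lambda(s)\le c_\star/T$, because $T^2\le d^{1/3}$ and $d$ is large.

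At most $4c'T$ rounds have $b_m>\frac14\log_2r$. Every other round is coarse and has weight at most $2c'r^{-1/2}\log_2r$. Hence

$$\sum_m\nu_m\le4c'T+2c'^2T\,r^{-1/2}\log_2^2r\le c_\star T$$

for small $c'$, and Theorem 2 applies. ∎

This is a worst-case statement. It is consistent with the savings measured in [1] on particular tasks.

### B. Max-Norm Quantization

The max-norm variant of QSGD [5] sends $\|\mathbf g\|_\infty$ and rounds the entries independently and without bias to $\{k\|\mathbf g\|_\infty/s:k=-s,\dots,s\}$. Zero is now always a grid point, which changes the optimal exponent.

**Theorem 3.** *Let $\sigma=0$, $s\ge2$, $T\ge C$, $n\le d$ and $d\ge C\max\{T^6,T^3s^2\}$. With the max-norm quantizer, the least number of rounds of a successful protocol is*

$$\Theta\left(\frac{L\Delta}{\epsilon^2}\Big(1+\Big(\frac{\sqrt d}{ns}\Big)^{2/3}\Big)\right).$$

*Proof.* See Appendix E.

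## V. Example

The gap between $q$ and $\sqrt q$ comes from the aggregation rule. A sharper analysis of averaging cannot close it.

**Proposition 1.** *Let $\sigma=0$, $d\ge3$, $K\ge2$ and $0<\eta\le1/L$. Run (2) with $\gamma=0$, an exact downlink, and the range quantizer with a fixed bit-length. Some convex loss satisfying Assumption 1 has*

$$\frac1K\sum_{m=0}^{K-1}\mathbb E\|\nabla f(\mathbf w_m)\|^2\ge\frac{L\Delta}{432}\min\Big\{1,\frac qK\Big\}.$$

*Proof.* Put $\mu=L\eta$ and $M^2=L\Delta/(1+2\mu K)$. Let $\mathrm{clip}$ be the projection onto $[-1,1]$. Define $f_1(0)=f_2(0)=0$ and

$$f_1'(t)=M\,\mathrm{clip}\Big(\frac{Lt}{2M}\Big),\qquad f_2'(t)=\frac Ms\,\mathrm{clip}\Big(\frac{Lst}{M}\Big).$$

The loss $f(\mathbf w)=f_1(w_1-w_2+2M/L+2\eta MK)+\sum_{j\ge3}f_2(w_j)$ is convex and $L$-smooth, and its initial gap is $\Delta$.

The first two gradient entries start at $M$ and $-M$ and are sent exactly. Each round lowers $w_1-w_2$ by $2\eta M$, so they keep these values for all $K$ rounds. Since $s$ is odd, every other entry lies in the central bin $[-M/s,M/s]$.

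Fix $j\ge3$ and let $\zeta_m=Ls\,w_{m,j}/M$. Then $\zeta_{m+1}=\zeta_m-\mu B_m$, where $B_m$ averages $n$ independent signs of mean $\mathrm{clip}(\zeta_m)$. By induction $|\zeta_m|\le2$, so $\mathrm{clip}(\zeta_m)^2\ge\zeta_m^2/4$. Moreover,

$$\mathbb E\zeta_{m+1}^2\ge(1-2\mu)\mathbb E\zeta_m^2+\mu^2/n.$$

With $\Sigma=\sum_{m<K}\mathbb E\zeta_m^2$, telescoping gives $\mathbb E\zeta_k^2\ge k\mu^2/n-2\mu\Sigma$. Summing over $k<K$ gives $(1+2\mu K)\Sigma\ge K(K-1)\mu^2/(2n)$. The average in the proposition is thus at least

$$\frac{2L\Delta}{1+2\mu K}+\frac{(d-2)(K-1)\mu^2L\Delta}{8ns^2(1+2\mu K)^2}.$$

The first term suffices if $\mu K<1$, and the second suffices otherwise. ∎

## VI. Conclusion

For single-step I.I.D. clients and smooth non-convex losses in high dimension, we determined how far a server can improve on the uplink guarantee of FedAQ. With exact gradients and at least two bits per entry, the factor $q$ can be reduced to $\sqrt q$ and no further. The term caused by worst-case gradient noise cannot be reduced. Several local steps, heterogeneous data, one-bit uploads, and the regime $d<C\max\{T^6,T^4s^2\}$ are not settled here.

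## Appendix

We first state three lemmas and derive Theorem 2. The remaining proofs follow in Sections A–E. By enlarging $C_\star$, we may assume that $T$ and $d$ exceed any given absolute constant.

Let $\chi(t)=6t^5-15t^4+10t^3$ on $[0,1]$, with $\chi=0$ to the left and $\chi=1$ to the right. This function is twice continuously differentiable and nondecreasing, and $\chi'\ge1$ on $[1/4,3/4]$.

**Lemma 1.** Let $S_1,\dots,S_K$ be independent uniform $8$-element subsets of $\{1,\dots,D\}$. They determine a $C$-smooth function $h$ on $\mathbb R^{KD}$ with $h(\mathbf 0)-\inf h\le128K$ and the following property. Suppose a randomized algorithm evaluates $\nabla h$ exactly at $n$ points in each of $K$ rounds. Then $\|\nabla h\|_\infty\ge1$ at all these points, except with probability at most $nK^2/\binom D8$.

**Lemma 2.** There are absolute constants $c_0,C_0>0$ such that the following holds for integers $J,p\ge1$. Put $a=c_0^2J^{-3/2}$ and $\kappa=C_0J/\sqrt p$. Let $\mathbf v_1,\dots,\mathbf v_J\in\{\pm p^{-1/2}\}^p$ satisfy $|\langle\mathbf v_k,\mathbf v_l\rangle|\le a$ for $k\ne l$. Put $\mathbf P_k=\sum_{l\le k}\mathbf v_l$.

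There are a map $\phi:\mathbb R^p\to[-3\kappa,3\kappa]^p$ independent of these vectors, and functions $F_0,\dots,F_J$, with $F_k$ depending only on $\mathbf v_1,\dots,\mathbf v_k$. They satisfy the following, where $\mathbf z=\phi(\mathbf y)$.

- **(a)** $F_J$ is $C$-smooth, and $F_J(\mathbf 0)-\inf F_J\le4J$.
- **(b)** If $\|\nabla F_J(\mathbf y)\|\le c_0/12$, then $\|\mathbf z-\mathbf P_J\|<1/4$.
- **(c)** If $|y_j|\ge4\kappa$, then $\partial_jF_k(\mathbf y)=y_j$. Otherwise $|\partial_jF_k(\mathbf y)|\le5\kappa$.
- **(d)** $\|\nabla F_k(\mathbf y)-\nabla F_{k-1}(\mathbf y)\|\le C$.
- **(e)** Suppose $\langle\mathbf v_l,\mathbf z\rangle\le a$ for all $l>k$. Then $\|\mathbf z-\mathbf P_l\|\ge1/4$ for all $l>k$. If also $\|\mathbf z-\mathbf P_k\|\ge1/4$, then $\nabla F_l(\mathbf y)=\nabla F_k(\mathbf y)$ for all $l>k$.

*The instance.* Choose an absolute constant $\ell\ge1$ such that $h$ and $F_J$ are $\ell/2$-smooth. Set

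$$p=\Big\lfloor\frac{d-2}4\Big\rfloor,\quad D=\Big\lfloor\frac pK\Big\rfloor,\quad \epsilon_1=\frac{12\epsilon}{c_0},\quad J=\Big\lfloor\frac{L\Delta}{8\ell\epsilon_1^2}\Big\rfloor,\quad \rho_1^2=\frac{L\Delta}{256\ell K}.$$

Then $cT\le J\le T$. Define $G$ on $\mathbb R\times\mathbb R^{KD}\times\mathbb R^p$ by

$$G\Big(u_0,\frac{\ell\rho_1}{L}\mathbf x,\frac{\ell\epsilon_1}{L}\mathbf y\Big)=\frac\ell L\big(\rho_1^2h(\mathbf x)+\epsilon_1^2F_J(\mathbf y)\big).$$

If $K>d^{2/3}$, omit $\mathbf x$ and $h$, and set $\rho_1=0$.

Let $f(\mathbf u,\mathbf u')=G(\mathbf u-\mathbf u')$, leaving any remaining coordinates of $\mathbb R^d$ unused. Since $G$ is $L/2$-smooth with initial gap at most $\Delta$, Assumption 1 holds. The stochastic gradient is

$$(\mathbf g,-\mathbf g,\mathbf 0),\qquad \mathbf g=\big(\pm\sigma/\sqrt2,\ \rho_1\nabla h(\mathbf x),\ \epsilon_1\nabla F_J(\mathbf y)\big), \tag{8}$$

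with a fresh uniform sign. It satisfies Assumption 2, and its range is symmetric about zero. We describe a query by its $\mathbf x$, $\mathbf y$ and $\mathbf z=\phi(\mathbf y)$.

Draw the sets $S_k$ as in Lemma 1. Independently, draw each $\mathbf v_k$ uniformly among the vectors of $\{\pm p^{-1/2}\}^p$ with $|\langle\mathbf v_k,\mathbf v_l\rangle|\le a$ for all $l<k$. By Hoeffding's inequality, the excluded fraction is at most $2Je^{-pa^2/2}\le1/2$. Hence, for fixed $\boldsymbol\zeta$ and $t>0$,

$$\Pr\big(\langle\mathbf v_k,\boldsymbol\zeta\rangle\ge t\mid\mathbf v_1,\dots,\mathbf v_{k-1}\big)\le2\exp\big(-pt^2/(2\|\boldsymbol\zeta\|^2)\big). \tag{9}$$

When $h$ is present, halt the protocol without output before any round containing a query with $\|\nabla h(\mathbf x)\|_\infty<1$. By Lemma 1, this changes the run with probability at most $Cd^{7/3}/d^{8/3}\le1/100$. From now on, fix the sets $S_k$ and use the halted protocol. Regard its output as an unanswered query in round $K$.

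*Coupled runs.* For $0\le k\le J$, let run $k$ use $F_k$ in place of $F_J$. All runs share the server's seed, the noise signs and the uniform variables used for rounding. Let $m_k$ be the first round of run $k$ containing a query with $\|\mathbf z-\mathbf P_k\|<1/4$, or $\infty$ if there is none.

Let $\mathcal G$ be the event that, for every $k$, all queries of run $k$ satisfy $\langle\mathbf v_l,\mathbf z\rangle\le a$ for all $l>k$. Run $k$ does not use these $\mathbf v_l$, and $\|\mathbf z\|\le3C_0J$. Since $J\le d^{1/6}$, (9) gives

$$\Pr(\mathcal G^c)\le2J^2(nK+1)e^{-cp/J^5}\le1/100.$$

On $\mathcal G$, Lemma 2(e) and induction over rounds show that all runs $l\ge k$ agree before round $m_k$ and make the same queries in round $m_k$. The first part of Lemma 2(e) then gives $m_{k-1}<m_k$ whenever $m_k<\infty$.

For a constant $c_1$, let $\mathcal A_k$ be the event that $\mathcal G$ holds, $m_k<\infty$, and rounds $m_{k-1},\dots,m_k-1$ of run $k$ have total weight at most $c_1$.

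**Lemma 3.** There is an absolute constant $c_1\in(0,1)$ such that, for all sufficiently small $c_\star$, we have $\Pr(\mathcal A_k)\le1/10$ for $k=1,\dots,J$.

Choose $c_\star$ so small that also $c_\star T\le c_1J/2$. Suppose that $\mathcal G$ and the event in (6) both occur in run $J$. Lemma 2(b) gives $m_J\le K$, so $m_0<\dots<m_J$. The $J$ intervals $[m_{k-1},m_k)$ are disjoint, and interval $k$ has the same weight in runs $k$ and $J$. Thus at least $J/2$ of the events $\mathcal A_k$ occur. By Markov's inequality, this has probability at most $1/5$.

For the original protocol, the event in (6) therefore has probability at most $1/5+2/100<1/4$, averaged over the random instance. Some fixed instance satisfies the same bound, which proves Theorem 2. ∎

### A. Proof of Lemma 1

Write $\mathbf x=(\mathbf x_1,\dots,\mathbf x_K)$ with blocks in $\mathbb R^D$. Define

$$\mathcal B_k=\{\mathbf u\in\mathbb R^D:\ u_j\ge3\text{ for }j\in S_k,\ \ u_j\le1\text{ for }j\notin S_k\},$$

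$$A_k=1-\chi\big(\mathrm{dist}(\mathbf x_k,\mathcal B_k)^2\big),\qquad \Lambda_k=\sum_{j\in S_k}\int_{-\infty}^{x_{k,j}}(4-|t-3|)_+\,dt.$$

With $A_0=1$, let

$$h(\mathbf x)=\tfrac12\|\mathbf x\|^2-\sum_{k=1}^KA_{k-1}\Lambda_k.$$

Since $0\le A_k\le1$ and $0\le\Lambda_k\le128$, the initial gap is at most $128K$. The squared distance to a convex set has a $2$-Lipschitz gradient whose norm is twice the distance. Hence $A_k$, like $\Lambda_k$, has a bounded and $C$-Lipschitz gradient. Each block occurs in at most two products, so $h$ is $C$-smooth.

Suppose $\mathbf x_K\notin\mathcal B_K$, and take the first $k$ with $\mathbf x_k\notin\mathcal B_k$. Then $A_{k-1}=1$. The function $A_k$ is nondecreasing in the coordinates of $S_k$ and nonincreasing in the others. One of two cases occurs.

- Some $j\in S_k$ has $t=x_{k,j}<3$. Then $\partial_{k,j}h\le t-(t+1)_+\le-1$.
- Some $j\notin S_k$ has $x_{k,j}>1$. Then $\partial_{k,j}h\ge x_{k,j}>1$.

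In both cases $\|\nabla h(\mathbf x)\|_\infty\ge1$.

Say that $\mathbf x$ *guesses* $S_k$ if $\{j:x_{k,j}>2\}=S_k$. If it does not, then $\mathrm{dist}(\mathbf x_k,\mathcal B_k)\ge1$, so $A_k$ and $\nabla A_k$ vanish.

Consider an auxiliary run whose answers in round $m$ use only the first $m+1$ products in $h$. Its queries in round $m$ are independent of $S_{m+1},\dots,S_K$. Except with probability $nK^2/\binom D8$, no query of any round $m$ guesses one of these sets. On that event the auxiliary answers are the true gradients, so the two runs agree. Also, no query guesses $S_K$, so every query has $\mathbf x_K\notin\mathcal B_K$. ∎

### B. Proof of Lemma 2

Take $c_0\le1/4$. In this proof, constants $C$ do not depend on $c_0$ or $C_0$. Define

$$\vartheta(t)=\min\{2(t-a)_+,1\},\qquad \psi(t)=\chi(4t-2),\qquad \Phi(t)=\chi(2t+\tfrac12),$$

$$\pi_l(\mathbf z)=\big(1-\chi(8\|\mathbf z-\mathbf P_{l-1}\|-1)\big)\,\langle\mathbf v_l,\mathbf z-\mathbf P_{l-1}\rangle.$$

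Write $t_l=\langle\mathbf v_l,\mathbf z\rangle$ and $t_0=1$. Let

$$U_k(\mathbf z)=\sum_{l=1}^k\Big[\int_0^{t_l}\vartheta(t)\,dt+\psi(t_l)\Phi(t_{l-1})+c_0\pi_l(\mathbf z)\Big].$$

The map $\phi$ acts entrywise, with $\phi(0)=0$ and $\phi'(t)=\min\{1,(2-|t|/(2\kappa))_+\}$. Thus $\phi(t)=t$ for $|t|\le2\kappa$, $\phi'(t)=0$ for $|t|\ge4\kappa$, and $|\phi|\le3\kappa$. Set

$$F_k(\mathbf y)=\tfrac12\|\mathbf y\|^2-U_k(\phi(\mathbf y)),\qquad\text{so that}\qquad \partial_jF_k=y_j-\phi'(y_j)\,\partial_jU_k(\mathbf z). \tag{10}$$

Let $V$ have columns $\mathbf v_l$. Then $\|V^\top V-I\|\le aJ\le1/16$ and $\|V\|\le2$. Distinct points $\mathbf P_l$ are more than $1/2$ apart, so the $\pi_l$ have disjoint supports. We have

$$\nabla U_J=V\boldsymbol\theta+c_0\sum_l\nabla\pi_l,\qquad \theta_l=\vartheta(t_l)+\psi'(t_l)\Phi(t_{l-1})+\psi(t_{l+1})\Phi'(t_l), \tag{11}$$

where the last term is absent for $l=J$. The same formula, truncated at $k$, holds for $U_k$. Note that $\vartheta(t_l)\le\theta_l\le C$.

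*Part (c).* Differentiation gives $|\partial_j\pi_l|\le C|z_j-P_{l-1,j}|+p^{-1/2}$. For $\|\mathbf z\|_\infty\le3\kappa$, it follows that

$$|\partial_jU_k(\mathbf z)|\le CJ/\sqrt p+Cc_0\kappa\le\kappa, \tag{12}$$

once $C_0$ is large and $c_0$ is small. Now (c) follows from (10).

*Part (a).* Each $\theta_l$ is a $C$-Lipschitz function of $(t_{l-1},t_l,t_{l+1})$, and $\sum_l\pi_l$ has a bounded Hessian. Hence $\nabla U_J$ is $C$-Lipschitz. Since $\phi'$ is $1/(2\kappa)$-Lipschitz, (10) and (12) show that $F_J$ is $C$-smooth. Finally, $F_J(\mathbf 0)=0$ and $U_J(\mathbf z)\le2\sqrt J\|\mathbf y\|+J+1$, so $F_J\ge-4J$.

*Part (d).* The difference $U_k-U_{k-1}$ is a single summand, whose gradient has norm at most $C$.

*Part (e).* For $l>k$, we have $\|\mathbf z-\mathbf P_l\|\ge\langle\mathbf v_l,\mathbf P_l-\mathbf z\rangle\ge1-aJ-a\ge1/4$. Also $\vartheta(t_l)=\psi(t_l)=\psi'(t_l)=0$. If in addition $\|\mathbf z-\mathbf P_k\|\ge1/4$, then $\nabla\pi_l(\mathbf z)=0$ for all $l>k$. Every summand with $l>k$ then has zero gradient.

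*Part (b).* If $|y_j|\le2\kappa$, then $z_j-\partial_jU_J=\partial_jF_J$. Otherwise, (12) gives

$$|z_j-\partial_jU_J|\le|y_j|+\kappa\le3(|y_j|-\kappa)\le3|\partial_jF_J|.$$

The hypothesis of (b) therefore implies

$$\|\mathbf z-\nabla U_J(\mathbf z)\|\le c_0/4. \tag{13}$$

By (11), $\|\mathbf z-V\boldsymbol\theta\|\le Cc_0$. Multiplying by $V^\top$, and writing $\mathbf t=(t_1,\dots,t_J)$, we get

$$\|\mathbf t-\boldsymbol\theta\|\le Cc_0+CaJ^{3/2}\le Cc_0.$$

We claim that $\mathrm{dist}(t_l,\{0,1\})\le|t_l-\theta_l|+2a$. This follows from four cases:

- For $t_l\le0$, we have $\theta_l\ge0$.
- For $0\le t_l\le\frac12+a$, we have $\theta_l\ge2(t_l-a)$.
- For $\frac12+a\le t_l\le1$, we have $\theta_l\ge1$.
- For $t_l\ge1$, we have $\theta_l=1$.

Hence some $\boldsymbol\iota\in\{0,1\}^J$ has $\|\mathbf t-\boldsymbol\iota\|\le Cc_0$. For small $c_0$, the norms $\|\mathbf t-\boldsymbol\iota\|$, $\|\boldsymbol\theta-\boldsymbol\iota\|$ and $\|\mathbf z-V\boldsymbol\iota\|$ are all below $1/8$.

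If $\iota_l=0$ and $\iota_{l+1}=1$, then $\theta_l\ge\psi(t_{l+1})\Phi'(t_l)\ge2$, a contradiction. Thus $V\boldsymbol\iota=\mathbf P_k$ for some $k$. If $k<J$, then $\sum_l\nabla\pi_l(\mathbf z)=\mathbf v_{k+1}$ and $t_{k+1}-\vartheta(t_{k+1})\le a$. Consequently, for small $c_0$,

$$\langle\mathbf v_{k+1},\mathbf z-\nabla U_J(\mathbf z)\rangle\le a+CaJ-c_0\le-c_0/2.$$

This contradicts (13), so $k=J$. ∎

### C. Proof of Lemma 3

*The range does not reveal $\mathbf v_k$.* Let $H_0=\max\{\sigma/\sqrt2,\rho_1\}$, so that $H_0\ge c\rho$. Since $5\kappa\epsilon_1\le CT\epsilon/\sqrt d$, a small $c_\star$ ensures that

$$\lambda(s)\le c_\star/T\quad\Longrightarrow\quad5\kappa\epsilon_1\le H_0/(2s). \tag{14}$$

By hypothesis this applies to $s=1$. By (8), Lemma 2(c) and the halting rule, every answered query has extreme values $\pm H$, where

$$H=\max\Big\{\frac{\sigma}{\sqrt2},\ \rho_1\|\nabla h(\mathbf x)\|_\infty,\ \epsilon_1\max_{j:|y_j|\ge4\kappa}|y_j|\Big\}\ge H_0.$$

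Absent terms are read as zero. This is the same function of the query for all of $F_0,\dots,F_J$.

*Two experiments.* Condition on $\mathbf v_1,\dots,\mathbf v_{k-1}$, the seed and the noise signs. Both experiments follow run $k-1$ before round $m_{k-1}$. From that round on, the first answers with $F_k$ and the second with $F_{k-1}$.

Each experiment stops when the current round would raise the weight accumulated since $m_{k-1}$ above $c_1$. The queries of that round are recorded, but no rounded vector is sent. This rule is valid because the weight is determined before rounding. Since $c_1<1$, all rounds answered from $m_{k-1}$ on are coarse, and their messages satisfy $\sum\lambda(s_m^i)^2\le c_1$.

Let $\mathbb P$ and $\mathbb Q$ be the joint laws of $\mathbf v_k$ and the transcript in the two experiments. Let $\mathcal E$ be the event that some recorded query has $\|\mathbf z-\mathbf P_k\|<1/4$. On $\mathcal G$, the first experiment agrees with run $k$ until it stops. It therefore suffices to prove $\mathbb P(\mathcal E)\le1/10$.

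*Divergence.* Fix a common history and a message with $s$ bins, sent in round $m_{k-1}$ or later. Only entries with $|y_j|<4\kappa$ can have different laws. By (14), their values under both experiments lie in $[-H/(2s),H/(2s)]$.

Because $s$ is odd, $[-H/s,H/s]$ is a bin. An entry $g_j$ in it is rounded up with probability $\frac12+\frac{sg_j}{2H}\in[\frac14,\frac34]$. We bound Kullback–Leibler divergence by $\chi^2$-divergence entry by entry and use Lemma 2(d). The message contributes at most

$$C\frac{s^2\epsilon_1^2}{H^2}\|\nabla F_k-\nabla F_{k-1}\|^2\le Cd\,\lambda(s)^2. \tag{15}$$

The chain rule gives $\mathrm{KL}(\mathbb P\|\mathbb Q)\le Cc_1d$.

*Conclusion.* Under $\mathbb Q$, the queries are independent of $\mathbf v_k$. If $\|\mathbf z-\mathbf P_k\|<1/4$, then $\boldsymbol\zeta=\mathbf z-\mathbf P_{k-1}$ satisfies $\|\boldsymbol\zeta\|\le5/4$ and $\langle\mathbf v_k,\boldsymbol\zeta\rangle\ge3/4$. By (9),

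$$\mathbb Q(\mathcal E)\le2(nK+1)e^{-9p/50}\le e^{-p/8}.$$

Data processing applied to the indicator of $\mathcal E$ gives

$$\mathbb P(\mathcal E)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln2}{\ln(1/\mathbb Q(\mathcal E))}\le\frac{8(Cc_1d+1)}{p}\le\frac1{10}$$

for a small absolute constant $c_1$. ∎

### D. Proof of Theorem 1

Fix a round and omit its index. Write $\mathbf g=\nabla f(\mathbf w)$, $\mathbf e=\nabla f(\tilde{\mathbf w})-\mathbf g$, $M_i=\|\mathbf g^i\|_\infty$ and $M^2=\frac1n\sum_iM_i^2$. Let $\bar{\mathbf g}$ and $\bar{\mathbf u}$ be the averages of $Q(\mathbf g^i)$ and $\mathbf u^i=\mathrm{top}(Q(\mathbf g^i))$.

The entry kept in $\mathbf u^i$ has magnitude $M_i$. It differs from its unrounded value by at most $2M_i/s\le2M_i/3$. Hence $\langle\mathbf u^i,\mathbf g^i\rangle\ge M_i^2/3$, and

$$\langle\mathbf u^i,\mathbf g\rangle\ge\frac{M_i^2}3-M_i\|\mathbf e+\boldsymbol\xi^i\|_\infty\ge\frac{M_i^2}6-3\|\mathbf e\|^2-3\|\boldsymbol\xi^i\|_\infty^2.$$

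Also $\|\bar{\mathbf u}\|^2\le M^2$. By (1) and independence,

$$\mathbb E\|\bar{\mathbf g}\|^2\le\mathbb E\|\mathbf g+\mathbf e\|^2+\sigma^2/n+q\,\mathbb EM^2.$$

Smoothness gives, for the next iterate $\mathbf w^+$,

$$f(\mathbf w^+)\le f(\mathbf w)-\eta\langle\mathbf g,\bar{\mathbf g}\rangle-\gamma\langle\mathbf g,\bar{\mathbf u}\rangle+L\eta^2\|\bar{\mathbf g}\|^2+L\gamma^2\|\bar{\mathbf u}\|^2. \tag{16}$$

Take expectations and insert the three bounds. The coefficient of $\mathbb EM^2$ is $-\gamma/6+L\eta^2q+L\gamma^2$. It is nonpositive, because $L\eta^2q=\gamma/12$ and $L\gamma\le1/12$.

Next use $2\langle\mathbf g,\mathbf g+\mathbf e\rangle=\|\mathbf g\|^2+\|\mathbf g+\mathbf e\|^2-\|\mathbf e\|^2$ and $L\eta\le1/2$. This leaves

$$\mathbb Ef(\mathbf w^+)\le\mathbb Ef(\mathbf w)-\frac\eta2\mathbb E\|\mathbf g\|^2+\Big(\frac\eta2+3\gamma\Big)L^2\delta_m^2+\frac{L\eta^2\sigma^2}n+3\gamma\sigma_\infty^2.$$

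Summing over the rounds and multiplying by $2/(\eta K)$ yields (3). ∎

### E. Proof of Theorem 3

Put $q'=\sqrt d/(ns)$.

*Upper bound.* Use (2) with an exact downlink, $\gamma=1/(4L)$ and $L\eta=\frac14\min\{1,q'^{-2/3}\}$. Let $M=\|\mathbf g\|_\infty$. Entry $j$ has rounding variance at most $|g_j|M/s$, so $\mathbb E\|\bar{\mathbf g}-\mathbf g\|^2\le q'\|\mathbf g\|M$. Since $s\ge2$, we have $\langle\bar{\mathbf u},\mathbf g\rangle\ge M^2/2$. By (16), the conditional expected change of $f$ is at most

$$-\frac{3\eta}4\|\mathbf g\|^2+L\eta^2q'\|\mathbf g\|M-\frac{M^2}{16L}\le-\Big(\frac{3\eta}4-4L^3\eta^4q'^2\Big)\|\mathbf g\|^2\le-\frac\eta2\|\mathbf g\|^2.$$

A uniformly chosen iterate therefore succeeds when $K\ge8\Delta/(\eta\epsilon^2)$.

*Lower bound.* We claim that Theorem 2 holds for this quantizer with $\lambda$ in place of $\lambda^2$ in (5). Only the second experiment and the estimate (15) in Lemma 3 change.

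In a coarse round, an entry with $|y_j|<4\kappa$ has $\alpha_j=sg_j/H\in[-\frac12,\frac12]$. It is rounded to $-H/s$, $0$ or $H/s$ with probabilities $(-\alpha_j)_+$, $1-|\alpha_j|$ and $(\alpha_j)_+$. Let $\alpha_j$ and $\alpha_j^0$ be its values under $F_k$ and $F_{k-1}$.

In the second experiment, from round $m_{k-1}$ on, replace each such rounded entry by a uniform choice among these three levels, independently with probability $\lambda=\lambda(s)\le1$. If the protocol is undefined on a resulting transcript, extend it arbitrarily. The transcript remains independent of $\mathbf v_k$.

Each level now has probability at least $\lambda/3$ in the second experiment. Its probabilities in the two experiments differ by at most $|\alpha_j-\alpha_j^0|+\lambda$. Lemma 2(d) gives $\sum_j(\alpha_j-\alpha_j^0)^2\le Cd\lambda^2$. The divergence of one message is therefore at most

$$\sum_j\frac{9(|\alpha_j-\alpha_j^0|+\lambda)^2}{\lambda}\le Cd\lambda.$$

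This replaces (15) and proves the claim.

As in Corollary 1, $K\le c_\star T$ rounds do not suffice. Now suppose $K\le c_\star Tq'^{2/3}$. Then $K\le d^{2/3}$ and

$$\lambda(s)=s\sqrt{K/(Td)}\le(s/\sqrt d)^{2/3}\le c_\star/T.$$

All rounds are coarse, and their total weight is at most $Kn\lambda(s)=K^{3/2}/(q'\sqrt T)\le c_\star T$. The protocol is therefore not successful. ∎
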